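# The price of time resolution in learning open quantum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of learning a Lindbladian depends on the time resolution $\tau$, the shortest evolution the learner may request. For $k$-local Lindbladians on $n$ qubits with single-site energy $g$, and every $\tau$ up to a small constant times $1/g$, entrywise error $\varepsilon$ costs total evolution time
$$\widetilde\Theta\Big(\frac{gn}{\varepsilon^2}\,(1+gn\tau)^{k-2}\Big).$$
At constant resolution this scales as $n^{k-1}$; for $k\ge3$, the previous bounds were $n^2$ and $n^{2k-2}$. We also find the optimal exponent of $1/\varepsilon$ for power-law interactions. These upper bounds use non-adaptive single-qubit Pauli experiments, while the lower bounds allow adaptivity and quantum memory.

For exponentially decaying interactions of unbounded locality in $p\ge2$ dimensions, we find a threshold: the coarsest resolution that permits polynomial evolution time is $\Theta(1/\log^{p-1}(1/\varepsilon))$. At constant resolution, even a single-qubit field takes superpolynomial time to learn.

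## 1 Introduction

Every experimental platform has a shortest interval over which it can reliably time an evolution. For local Hamiltonians, this limit has turned out to be harmless, since the best learning algorithms only evolve for times comparable to the inverse of the local energy scale [HKT24, BLMT24]. Lewis, Tang, and Wright [LTW26] brought the same time resolution to open systems. They also isolated what makes open systems harder, which they call *confusion*: on a small region, a term looks the same as its extension by a Pauli error somewhere else.

Confusion suggests that time resolution should matter after all. To tell a term from its extensions, one must notice extra errors on distant qubits. But in an experiment of duration $t$, the rest of the device makes unrelated errors in proportion to $nt$. We therefore ask:

> *How much does coarse time resolution cost, in the regime where no individual qubit has had time to relax?*

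We use the conventions of [LTW26]. A Lindbladian on $n$ qubits is written in the Pauli basis as
$$\mathcal L(\rho)=\frac12\sum_{P\ne I}\alpha_P[P,\rho]+\sum_{P,Q\ne I}D_{P,Q}\Big(P\rho Q-\frac12\{QP,\rho\}\Big).\tag{1.1}$$
We collect its coefficients in a vector $\lambda$ and write $S_a$ for the set of qubits on which the term $a$ acts. The Lindbladian is *$k$-local* if $\lambda_a=0$ whenever $|S_a|>k$. Its single-site energy is
$$\|\lambda\|_{B_1}=\max_i\sum_{a:\,i\in S_a}|\lambda_a|.$$
A learner with *time resolution* $\tau>0$ may apply $e^{t\mathcal L}$ for any $t\ge\tau$. It must estimate every coefficient to error $\varepsilon$ with probability $0.99$. Its cost is the sum of the durations $t$.

### 1.1 Results

Our first theorem answers the question for local Lindbladians. The notation $\widetilde\Theta$ hides factors polynomial in $\log(ng/\varepsilon)$.

**Theorem 1.1 (Local Lindbladians).** *Fix $k\ge2$. There is $c>0$ such that, for $n\ge2$, $\varepsilon\le cg$ and $\tau\le c/g$, the optimal total evolution time for learning $k$-local Lindbladians with $\|\lambda\|_{B_1}\le g$ is*
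$$\widetilde\Theta\Big(\frac{gn}{\varepsilon^2}(1+gn\tau)^{k-2}\Big).$$

Thus resolution is free for $k=2$. For larger $k$, it begins to cost at $\tau=1/(gn)$, far below the local time scale $1/g$.

The effect is also present for the *Pauli rates* $D_{P,P}$, where coarse resolution accounts for all of the polynomial dependence on $n$.

**Theorem 1.2 (Pauli rates).** *In the setting of Theorem 1.1, the optimal total evolution time for learning only the Pauli rates is $\widetilde\Theta\big(g(1+gn\tau)^{k-1}/\varepsilon^2\big)$. The lower bound holds even if all other coefficients vanish.*

Next, let the qubits form a cube in $\mathbb Z^p$, with the $\ell_\infty$ distance. We say that $\mathcal L$ has *decay profile* $\varphi$ if
$$\sum_{a:\ \{i,j\}\subseteq S_a}|\lambda_a|\le\varphi(\operatorname{dist}(i,j))\qquad\text{for all } i,j.\tag{1.2}$$
We normalize $\varphi(0)=1$, so that $g=1$. In the next two theorems, $\varepsilon$ is sufficiently small.

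**Theorem 1.3 (Power-law Lindbladians).** *Fix $k\ge2$ and $\gamma>p\ge1$. Put $V=\varepsilon^{-p/(\gamma-p)}$, and suppose $n\ge V$ and $\tau\le c$ for a small constant $c$. The optimal total evolution time for learning $k$-local Lindbladians with profile $\varphi(r)=\max(1,r)^{-\gamma}$ is*
$$\widetilde\Theta\Big(\frac{V}{\varepsilon^2}(1+V\tau)^{k-2}\Big).$$
*The upper bound depends on $n$ only through one factor of $\log n$.*

The optimal exponent of $1/\varepsilon$ is therefore $2+\frac{p}{\gamma-p}$ at fine resolution and $2+\frac{p(k-1)}{\gamma-p}$ at constant resolution. The exponent in [LTW26] is $2+\frac{2pk}{\gamma-p}$. In particular, no power law decays fast enough to allow the standard quantum limit $1/\varepsilon^2$.

For exponential decay, [LTW26] state a bound of $\widetilde O(1/\varepsilon^2)$ at constant resolution, assuming that $\mathcal L$ is also $k$-local. The quasi-local generators that motivate that result, such as Gibbs samplers [CKG23], generally have no bound on the size of a term. Dropping this assumption changes the worst-case answer.

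**Theorem 1.4 (Quasi-local Lindbladians).** *Fix $p\ge1$ and $\xi>0$. Consider all Lindbladians with profile $\varphi(r)=e^{-r/\xi}$, with no bound on locality. Let $\tau\le1$, $\ell=\log(1/\varepsilon)$ and $s=\tau\ell^{p-1}$. There are constants $c,C>0$ such that the following hold.*

1. *If the lattice has side at least $C\ell$, then estimating one specified single-qubit Hamiltonian coefficient requires total evolution time at least $\ell^{-C}\varepsilon^{-2-c\min\{s,\,s^{1/3}\}}$.*
2. *If $s\le c$, then all coefficients can be learned with total evolution time $\ell^{C}\varepsilon^{-2-C\sqrt s}\log n$.*

For $p\ge2$, polynomial time is thus possible at $\tau=c\,\ell^{1-p}$ and impossible at $\tau=\omega(\ell^{1-p})$. The exponent $2+o(1)$ is attainable exactly when $\tau=o(\ell^{1-p})$. At constant resolution, the cost is at least $\exp\big(\Omega(\log^{(p+2)/3}(1/\varepsilon))\big)$.

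All of these results concern evolution time. The algorithms behind Theorems 1.1–1.3 run in polynomial classical time when $g\tau$ is below an inverse polylogarithm, and in quasi-polynomial time otherwise. The algorithm behind Theorem 1.4 uses ancillas and Clifford measurements on blocks, and we do not optimize its classical runtime.

### 1.2 Technical overview

#### 1.2.1 Our algorithms

**Counting flips.** Say that a qubit *flips* if it is prepared in a Pauli eigenstate and found in the orthogonal one. Confusion can be removed by inclusion–exclusion [LTW26, ACG+26, MBFR26]. In terms of the data, this multiplies a local estimator by a polynomial of degree $k-1$ in the number of flips elsewhere. That number has mean $\mu\approx gnt$, so the second moment of the estimator is about $\mu^{2k-2}$.

We instead evaluate the polynomial at the *difference* between the flip counts of two independent experiments. This leaves the derivative at $t=0$ unchanged. We show that the difference has size $\sqrt\mu$ even in an interacting system, so the second moment drops to $(1+\mu)^{k-1}$. The derivative is then extracted by Chebyshev interpolation, following [SMD+24].

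**Constant resolution.** Interpolation needs times that are polylogarithmically smaller than $1/g$. For the remaining range, we measure joint cumulants at a single time and invert their cluster expansion as a power series. The measured cumulants are too noisy in $B_1$-norm for an iterative inversion. We therefore feed an independent batch of data into each argument of each multilinear term of the series. This kind of sample splitting is standard in functional estimation [KL23].

#### 1.2.2 Our lower bound

Take a probe qubit surrounded by dephasing spectators. At rate $|w_j|$, rotate the probe in the direction $\operatorname{sgn}w_j$ and apply $Z$ to $j$ random spectators. The learner must determine the overall sign of the polynomial $w(z)=\sum_jw_jz^j$.

We reveal the total number of spectator errors, which is roughly Poisson with mean $\mu$. If $w$ vanishes to order $r$ at $z=1$, the signal is an $r$-th finite difference of the Poisson distribution, and its squared size is proportional to $r!/\mu^r$. Locality $k$ allows $r=k-1$. Exponential decay allows $r$ to grow faster than $\log(1/\varepsilon)$.

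### 1.3 Related work

**Local Lindbladians.** Without a bound on the degree, [LTW26, ACG+26, MBFR26] give total time $\widetilde O(gn^{2k-2}/\varepsilon^2)$ at resolution $\widetilde\Theta(1/g)$. The guarantees in [LTW26, MBFR26] hold in the stronger $B_1$-norm, which we do not address. Learning at a single time from a known list of terms is studied in [SZYW26].

The closest work is by Chen and Yu [CY26]. They attain $\widetilde O(gn/\varepsilon^2)$ at resolution $\widetilde\Theta(1/(gn))$, using global Clifford operations. For $k\ge3$, they prove that $\Omega(gn/\varepsilon^2)$ time and $\Omega(g^2n^2/\varepsilon^2)$ experiments are necessary. These two bounds imply the $k=3$ case of our lower bound in Theorem 1.1.

Our lower bound is new for $k\ge4$. It is also new for $k=2$, where [LTW26] obtained $\Omega(gn^{2/3}/(\varepsilon^2\log n))$. Our upper bound is new for all $k\ge2$ at coarser resolutions than that of [CY26], and it recovers their rate with single-qubit operations.

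Our hard instance descends from the star graph of [LTW26], in which dissipation cancels the direct signal of a field. Chen and Yu add a second cancellation. In our language, these correspond to a simple and a double zero of $w$. Like them, we use dilations whose overlap is a scalar, an idea with roots in channel estimation [FI08].

**Time resolution.** Ivashkov et al. [IRG+26] prove an exponential lower bound at coarse resolution. Their instances have essentially reached the maximally mixed state by the first allowed time, so they concern $g\tau\gg1$. Salzmann et al. [SLPH26] study resolution as a resource for discriminating two fixed generators.

**Population recovery.** Flips were used to estimate Pauli error rates by Flammia and O'Donnell [FO21]. The cube root in Theorem 1.4 parallels the one in noisy population recovery [DOS20, PSW17], where lower bounds also come from extremal polynomials like those of [BEK99].

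### 1.4 Discussion

Our results identify the number of background errors per experiment, within the range of the interactions, as the quantity that governs the cost of confusion. Several questions remain.

1. Can $\widetilde O(gn^{k-1}/\varepsilon^2)$ be attained at resolution $\Theta(1/g)$ in polynomial classical time?
2. The exponents in Theorem 1.4 locate the threshold but do not match. What is the true exponent as a function of $s$?
3. Our hard instances are not Gibbs samplers. Does detailed balance make learning at constant resolution efficient?

## 2 Preliminaries

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the fixed parameters $k,p,\gamma,\xi$.

### 2.1 Lindbladians and Fourier coefficients

A *pair* is $a=(P,Q)\ne(I,I)$, with support $S_a=\operatorname{supp}P\cup\operatorname{supp}Q$. It is a *term* if $P\ne I$. Set
$$\mathcal L_a(\rho)=P\rho Q-\tfrac12\{QP,\rho\},\qquad \mathcal L_x=\sum_ax_a\mathcal L_a.$$
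Then (1.1) is $\mathcal L_\lambda$, with $\lambda_{P,I}=\alpha_P$ and $\lambda_{P,Q}=D_{P,Q}$. Each $\mathcal L_a$ has diamond norm at most $2$, and its outputs have zero partial trace over $S_a$.

The Fourier coefficients of $\mathcal L$ are defined by $\mathcal L(\rho)=\sum_{P,Q}\widehat{\mathcal L}(P,Q)\,P\rho Q$. For $P,Q\ne I$,
$$D_{P,Q}=\widehat{\mathcal L}(P,Q),\qquad \alpha_P=\widehat{\mathcal L}(P,I)-\widehat{\mathcal L}(I,P).\tag{2.1}$$
A Fourier coefficient vanishes unless its support lies within that of a nonzero term. For a region $\Lambda\supseteq S_a$, define
$$\widehat{\mathcal L}_\Lambda(a)=\sum_{R:\ \operatorname{supp}R\,\cap\,\Lambda=\emptyset}\widehat{\mathcal L}(PR,QR).\tag{2.2}$$
The summands with $R\ne I$ are the dissipative coefficients that are confused with $a$ on $\Lambda$.

Give each qubit a reference qubit, and call the two together a *site*. Let $|P\rangle$ be the result of applying $P$ to the system halves of $n$ Bell pairs. The Choi state $J_t=e^{t\mathcal L}(|I\rangle\langle I|)$ satisfies
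$$J_0'=\sum_{P,Q}\widehat{\mathcal L}(P,Q)\,|P\rangle\langle Q|,\qquad \operatorname{tr}\big(J_0'\,|Q\rangle\langle P|_\Lambda\big)=\widehat{\mathcal L}_\Lambda(P,Q).\tag{2.3}$$

### 2.2 Pauli experiments

A *Pauli experiment* prepares each qubit in a uniformly random Pauli eigenstate, applies $e^{t\mathcal L}$, and measures each qubit in a uniformly random Pauli basis. The record $\omega_i=(\psi,\psi')$ of qubit $i$ consists of its input and output eigenprojectors.

The records have the same distribution as the outcomes of measuring every site of $J_t$ with the POVM $\mathsf M(\psi,\psi')=\frac19\psi'\otimes\psi^{\mathsf T}$. For a function $h$ of one record, let $\mathsf M[h]=\sum_\omega h(\omega)\mathsf M(\omega)$. Then $\|\mathsf M[h]\|\le\max|h|$.

Let $\chi$ be the indicator of a flip, and write $\chi_i=\chi(\omega_i)$. Flips in the basis $A$ contribute $\frac1{18}(I-A\otimes A^{\mathsf T})$ to $\mathsf M[\chi]$. This is $\frac19$ of the projector onto the two states $|\sigma\rangle$ with $\sigma$ anticommuting with $A$. Summing over $A$ gives
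$$\tfrac92\,\mathsf M[\chi]=I-|I\rangle\langle I|.\tag{2.4}$$

The POVM is informationally complete, so we can fix functions $f_{\sigma,\sigma'}$ with $\mathsf M[f_{\sigma,\sigma'}]=|\sigma'\rangle\langle\sigma|$. For $\sigma\ne I$ we take $f_{\sigma,\sigma}=\pm\frac92\chi$, with the minus sign exactly when the input basis is $\sigma$. For a pair $a=(P,Q)$, put
$$f_a=\prod_{i\in S_a}f_{P_i,Q_i}(\omega_i).$$

**Fact 2.1.** *At $t=0$, the records of different qubits are independent, there are no flips, and every factor of $f_a$ has mean zero.*

### 2.3 Estimating derivatives

**Lemma 2.2 (Extrapolation).** *Let $0<\tau\le b/4$, let $m\ge1$, and set $B=3m^2b^{-1}e^{3m\sqrt{\tau/b}}$. Suppose that on $[0,b]$, the function $F$ is within $\eta$ of its degree-$m$ Taylor polynomial at $0$. Suppose that for each $t\in[\tau,b]$ we can sample a variable with mean $F(t)$ and second moment at most $v$.*

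*Then one sample, taken at a random time whose distribution does not depend on $F$, gives an estimator of $F'(0)$ with bias at most $B\eta$ and second moment at most $B^2v$.*

*Proof.* Let $t_0,\dots,t_m$ be the extrema of the Chebyshev polynomial $T_m$ rescaled to $[\tau,b]$. Let $\beta_j$ be the derivative at $0$ of the $j$-th Lagrange basis polynomial. Then $\sum_j\beta_jh(t_j)=h'(0)$ whenever $\deg h\le m$.

Since $0$ lies to the left of all nodes, the $\beta_j$ alternate in sign. Taking $h$ to be the rescaled $T_m$ gives
$$\sum_j|\beta_j|=\frac2{b-\tau}\,T_m'(\cosh\vartheta),\qquad \vartheta=2\operatorname{artanh}\sqrt{\tau/b}\le3\sqrt{\tau/b}.$$
This is at most $B$, because $T_m'(\cosh\vartheta)=m\sinh(m\vartheta)/\sinh\vartheta\le m^2e^{m\vartheta}$. Choose $j$ with probability proportional to $|\beta_j|$, sample at time $t_j$, and multiply by $\operatorname{sgn}(\beta_j)\sum_i|\beta_i|$. ∎

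We also use the median of means. Given $N$ variables of variance at most $v$, all of their means can be estimated to error $\varepsilon$, with probability $0.99$, from $O((1+v/\varepsilon^2)\log(2N))$ joint samples.

## 3 Series expansions

In this section, $\mathcal L$ is $k$-local and $\|\lambda\|_{B_1}\le g$. We use a cluster expansion, as in [HKT24, LTW26], but apply it to several independent experiments at once.

### 3.1 Cluster expansions for replicas

Run $q$ independent Pauli experiments of duration $t$, called *replicas*. A *mark* is a site together with a function, bounded by $1$, of the $q$ records at that site. Several marks may share a site. The product $H$ of the functions of a collection of marks corresponds, through $\mathsf M$, to an operator $O$. This operator is a tensor product over sites, and $\|O\|\le1$.

Let $\widetilde{\mathcal L}_a$ be the sum of $\mathcal L_a$ over the replicas. For a sequence $\mathbf a=(a_1,\dots,a_m)$ of $k$-local terms, write $\lambda^{\mathbf a}=\prod_j\lambda_{a_j}$ and $S_{\mathbf a}=\bigcup_jS_{a_j}$. Taylor expansion gives
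$$\mathbb E[H]=\sum_{m\ge0}\frac{t^m}{m!}\sum_{|\mathbf a|=m}\lambda^{\mathbf a}\,\theta(\mathbf a),\qquad \theta(\mathbf a)=\operatorname{tr}\big(O\,\widetilde{\mathcal L}_{a_1}\cdots\widetilde{\mathcal L}_{a_m}(J_0^{\otimes q})\big).\tag{3.1}$$
Form the hypergraph whose edges are the $S_{a_j}$ and whose vertices are $S_{\mathbf a}$ together with the marked sites. A *component* means a connected component of this hypergraph.

**Lemma 3.1 (Factorization).** *We have $|\theta(\mathbf a)|\le(2q)^m$. Moreover, $\theta(\mathbf a)$ is a product over components, where each factor is the same expression for the marks and terms in that component. A factor vanishes in either of the following cases:*

1. *the component contains no mark;*
2. *some permutation of the replicas multiplies the product of its marks by a scalar other than $1$.*

*Proof.* The bound follows from $\|\widetilde{\mathcal L}_a\|_\diamond\le2q$. The factorization holds because $O$ and $J_0^{\otimes q}$ are products over sites, and maps with disjoint supports commute. In the first case, the factor is the trace of an output of some $\widetilde{\mathcal L}_a$, which is zero. In the second case, $J_0^{\otimes q}$ and every $\widetilde{\mathcal L}_a$ are invariant under the permutation, so the factor equals that scalar times itself. ∎

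Say that $\mathbf a$ is *attached* to a set $U$ if the intersection graph of $U,S_{a_1},\dots,S_{a_m}$ is connected.

**Lemma 3.2 (Cluster count).** *Let $|U|\le2k$, and let $v^1,\dots,v^m$ be vectors indexed by $k$-local terms. Then*
$$\sum_{\mathbf a\text{ attached to }U}\ \prod_{j=1}^m|v^j_{a_j}|\le m!\,(2ek)^m\prod_{j=1}^m\|v^j\|_{B_1}.$$

*Proof.* The intersection graph contains one of the $(m+1)^{m-1}\le e^mm!$ labeled trees on $m+1$ vertices. Fix a tree, root it at $U$, and sum over the terms starting from the leaves. The term $a_j$ must meet the at most $2k$ sites of its parent, so it contributes at most $2k\|v^j\|_{B_1}$. ∎

If $\theta(\mathbf a)\ne0$, then $\mathbf a$ is attached to the set of marked sites. So, with at most $2k$ marks,
$$\big|\text{coefficient of }t^m\text{ in (3.1)}\big|\le(4ekqg)^m.\tag{3.2}$$

### 3.2 Fluctuations of the flip count

**Lemma 3.3.** *Take two replicas of duration $t\le1/(16ekg)$, with flip indicators $\chi_i$ and $\chi_i'$. Let $W\subseteq[n]$, $i_0\notin W$, $r=k-1$, and $\Delta=\sum_{i\in W}(\chi_i-\chi_i')$. Then*
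$$\mathbb E[1+\Delta^{2r}]\le C(1+gt|W|)^r,\qquad \mathbb E\big[\chi_{i_0}(1+\Delta^{2r})\big]\le Cgt\,(1+gt|W|)^r.$$

*Proof.* Expand $\Delta^{2r}$ as a sum over placements of $2r$ marks in $W$, and apply (3.1) to each placement. Suppose that $\theta(\mathbf a)\ne0$. Every component contains a term, because there are no flips at time zero. Every component contains at least two marks, because swapping the replicas negates each mark. So the number $j$ of components is at most $\min(r,m)$.

Choose one marked site from each component, obtaining a set $U\subseteq W$ of size $j$. Then $\mathbf a$ is attached to $U$, and all marks lie among the at most $km$ sites of $S_{\mathbf a}$. By Lemmas 3.1 and 3.2,
$$\mathbb E[\Delta^{2r}]\le\sum_{j=1}^r|W|^j\sum_{m\ge j}(km)^{2r}(8ekgt)^m\le C\sum_{j=1}^r(gt|W|)^j.$$

For the second bound, add the mark $\chi_{i_0}$. Its component must also contain a term. If there are $j\ge0$ other components, then $j\le r$ and $m\ge j+1$. Adding $i_0$ to $U$ involves no further choice, so the same sum is at most $Cgt\sum_{j=0}^r(gt|W|)^j$. Finally, $\mathbb E[\chi_{i_0}]\le Cgt$ by (3.2) and Fact 2.1. ∎

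## 4 Algorithms

### 4.1 The guarantee

Suppose the learner knows a graph on $[n]$ in which every degree is less than $V$. Call a $k$-local pair *near* if its support is a clique, and split $\lambda=\lambda^{\rm near}+\lambda^{\rm far}$ accordingly.

**Theorem 4.1.** *For every $k\ge2$ there is $c_k>0$ with the following property. Let $\mathcal L$ be $k$-local, with $\|\lambda\|_{B_1}\le g$ and $\|\lambda^{\rm far}\|_{B_1}\le c_k\varepsilon$. Let $\varepsilon\le g$, $\tau\le c_k/g$ and $L=\log(eVg/\varepsilon)$. Then non-adaptive Pauli experiments of duration at least $\tau$ learn $\lambda$ to entrywise error $\varepsilon$ with total evolution time*
$$O\Big(L^{2k}\,\frac{gV}{\varepsilon^2}(1+gV\tau)^{k-2}\log n\Big).$$
*For the Pauli rates alone, $O\big(L^{2k+2}g(1+gV\tau)^{k-1}\varepsilon^{-2}\log n\big)$ suffices.*

We estimate every far coefficient by zero. Section 4.2 proves the theorem for $g\tau\le c_k/L^2$, and Section 4.3 covers the remaining range.

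### 4.2 Fine and intermediate resolution

Fix a near pair $a=(P,Q)$ and a site $i_0\in S_a$. Let $\Lambda$ consist of $i_0$ and its neighbors, and let $W=\Lambda\setminus S_a$. From two replicas, compute
$$G_a=f_a\cdot\phi(\Delta),\qquad \phi(y)=\sum_{j=0}^{k-1}\Big(-\frac92\Big)^j\binom yj.$$
Here $f_a$ is evaluated on the first replica, and $\Delta$ is as in Lemma 3.3. Let $F(t)=\mathbb E[G_a]$.

**Lemma 4.2.** *We have $F'(0)=\widehat{\mathcal L}_\Lambda(a)$, and this is within $c_k\varepsilon$ of $\widehat{\mathcal L}(a)$.*

*Proof.* Apply the product rule to the distributions of the two replicas. When the derivative falls on the second replica, the first is at time zero. It then has no flips and $f_a$ has mean zero, so this contribution vanishes.

When the derivative falls on the first replica, the second has no flips, so
$$\phi(\Delta)=\sum_{U\subseteq W,\ |U|\le k-1}\ \prod_{i\in U}\Big(-\frac92\chi_i\Big).$$
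By (2.4), the corresponding operator is diagonal in the basis $|R\rangle$. Its eigenvalue is $\sum_{j\le k-1}(-1)^j\binom uj$, where $u=|\operatorname{supp}R\cap W|$. This equals $1$ for $u=0$ and $0$ for $1\le u\le k-1$. For $u\ge k$, locality gives $\widehat{\mathcal L}(PR,QR)=0$. The first claim now follows from (2.3).

Every summand of (2.2) with $R\ne I$ is a far coefficient whose support contains $i_0$. This gives the second claim. ∎

*Proof of Theorem 4.1 for $g\tau\le c_k/L^2$.* For a large constant $C_1$, set
$$m=\lceil C_1L\rceil,\qquad b=4m^2\tau+\frac1{32ekgV}.$$
If $c_k$ is small enough, then $b\le1/(16ekg)$. Also $m\sqrt{\tau/b}\le1/2$, so Lemma 2.2 applies with $B\le Cm^2/b$.

The statistic $G_a$ is a linear combination, of total weight $O(V^{k-1})$, of products of at most $2k$ marks. By (3.2), its Taylor remainder on $[0,b]$ is at most
$$CV^{k-1}\sum_{j>m}(8ekgb)^j\le CV^{k-1}gb\,2^{-m}.$$
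The bias is therefore at most $Cm^2gV^{k-1}2^{-m}$, which is below $\varepsilon/8$ for large $C_1$.

Since $|G_a|^2\le C(1+\Delta^{2k-2})$, Lemma 3.3 bounds its second moment by $v=C(1+gbV)^{k-1}$. The same experiments serve all $O(n^k)$ pairs. Taking $O(B^2v\,\varepsilon^{-2}\log n)$ samples estimates every near Fourier coefficient to error $\varepsilon/2$, and (2.1) then gives $\lambda$ to error $\varepsilon$.

Each sample takes time at most $2b$, so the total is
$$O\Big(m^4\,\frac{(1+gbV)^{k-1}}{b}\cdot\frac{\log n}{\varepsilon^2}\Big).$$
The claimed bound follows from $(1+gbV)/b\le CgV$ and $1+gbV\le Cm^2(1+gV\tau)$.

If $P=Q$, then $|f_a|^2\le C\chi_{i_0}$. The second part of Lemma 3.3 improves $v$ by a factor of $gb$, which gives the bound for Pauli rates. ∎

### 4.3 Constant resolution

**Proposition 4.3.** *Under the hypotheses of Theorem 4.1, Pauli experiments of a single duration $t=c/g$ learn $\lambda$ with total evolution time $O\big(gV^{k-1}\varepsilon^{-2}\log(eg/\varepsilon)\log n\big)$.*

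We choose $c_k\le c$, so this duration is allowed. If $g\tau>c_k/L^2$, then $V\le CL^2\cdot gV\tau$, and the proposition implies both bounds of Theorem 4.1.

For a near pair $a=(P,Q)$ with $|S_a|=q$, take $q$ replicas $\omega^1,\dots,\omega^q$ and define
$$Y_a=\frac1q\prod_{i\in S_a}\ \sum_{u=1}^q\zeta^uf_{P_i,Q_i}(\omega_i^u),\qquad\zeta=e^{2\pi\mathrm i/q}.$$
This is Cartier's representation of a joint cumulant (see [Syl75]); we prove the properties we need. Pairs of the same size share their replicas, and different sizes use independent ones. One sample of the vector $Y$ thus takes $O(1)$ experiments.

Put $x=t\lambda$. By (3.1), $\mathbb E[Y]=\sum_mK_m(x,\dots,x)$ for known $m$-linear maps $K_m$. For a multilinear map $\Gamma$, let $\|\Gamma\|_+$ denote the norm of the map obtained by replacing each coefficient with its absolute value. All inputs and the output carry the $B_1$-norm. This quantity is subadditive, and it is submultiplicative under composition.

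**Lemma 4.4 (Mean).** *We have $K_0=0$ and $\|K_m\|_+\le C^m$. There is a linear map $\mathsf A$, with $\|\mathsf A\|_+\le2^k$, such that $\mathsf AK_1(v)=v$ for every $v$ supported on near terms.*

*Proof.* Fact 2.1 gives $K_0=0$. A cyclic shift of the replicas multiplies each factor of $Y_a$ by the same primitive $q$-th root of unity. By Lemma 3.1, a contributing sequence $\mathbf a$ therefore has a single component, and $S_a\subseteq S_{\mathbf a}$.

Now sum over the outputs $a$ whose support contains a given site $i$. Every contributing $\mathbf a$ is attached to $\{i\}$, and it contributes to at most $(16km)^k$ outputs. Lemma 3.2 gives $\|K_m\|_+\le C(16km)^k(4ek^2)^m\le C^m$, after enlarging $C$.

In the linear term, all replicas but one are at time zero. By Fact 2.1, every factor of $Y_a$ must use the remaining replica. Hence $K_1(v)_a=(\widehat{\mathcal L_v})_{S_a}(a)$. For $v$ supported on near terms, inclusion–exclusion gives, as in [LTW26],
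$$\widehat{\mathcal L_v}(P,Q)=\sum_R(-1)^{|\operatorname{supp}R|}\,K_1(v)_{PR,QR}.$$
The sum is over $R$ supported outside $S_{(P,Q)}$ with $(PR,QR)$ near. To verify it, note that subsets of cliques are cliques, so $\widehat{\mathcal L_v}(PR',QR')$ appears on the right with coefficient $\sum_{U\subseteq\operatorname{supp}R'}(-1)^{|U|}$.

Composing this formula with (2.1) defines $\mathsf A$. Each input coordinate is used at most $2^k$ times, always in outputs whose supports lie within its own. So $\|\mathsf A\|_+\le2^k$. ∎

*Remark.* Cumulants are needed here. Under independent dephasing, the local Fourier coefficient of $e^{t\mathcal L}$ at $(Z_1Z_i,Z_1Z_i)$ is of order $(gt)^2$ for every $i$, so its sum over $i$ grows with $n$. This example appears to conflict with the $n$-independent Jacobian bound as stated in [LTW26, Section 4]. We do not use that bound.

**Lemma 4.5 (Covariance).** *If $gt$ is a small enough constant, the covariance matrix of $Y$ has operator norm at most $C$.*

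*Proof.* The matrix is Hermitian, so it suffices to bound its absolute row sums. Fix $a$. Only pairs $a'$ of the same size $q$ contribute.

Expand $\mathbb E[Y_a\overline{Y_{a'}}]$ using $2q$ marks. By the cyclic symmetry, in each contributing component the numbers of marks from $a$ and from $a'$ agree modulo $q$. This leaves two cases.

1. Every component has a mark from $a$. Then $\mathbf a$ is attached to $S_a$, and $S_{a'}\subseteq S_a\cup S_{\mathbf a}$.
2. There are exactly two components, one holding the marks from $a$ and the other those from $a'$.

In the second case, sum over the ways to interleave the two subsequences. The result is the product of the series for $\mathbb E[Y_a]$ and $\mathbb E[\overline{Y_{a'}}]$, restricted to pairs of sequences with disjoint supports. Subtracting the unrestricted product leaves the pairs whose supports overlap. The concatenation of such a pair is attached to $S_a$ and covers $S_{a'}$.

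Using $\sum_{m'+m''=m}\frac1{m'!\,m''!}=\frac{2^m}{m!}$ and Lemma 3.2, the row sum is at most
$$C\sum_{m\ge0}\big(16k(m+1)\big)^k(1+2^m)(4ek^2gt)^m\le C.\qquad∎$$

*Proof of Proposition 4.3.* In this proof, $\|\cdot\|$ is the $B_1$-norm.

**The inverse series.** Define $\Gamma_1=\mathsf A$ and, for $m\ge2$,
$$\Gamma_m=-\sum_{j\ge2}\ \sum_{m_1+\dots+m_j=m}\mathsf AK_j(\Gamma_{m_1},\dots,\Gamma_{m_j}),$$
where the $m_i$ are positive and the $m$ arguments are divided into consecutive blocks. By induction, $\|\Gamma_m\|_+$ is at most the coefficient of $z^m$ in the solution of
$$u=2^kz+2^k\sum_{j\ge2}(Cu)^j,\qquad u(0)=0.$$
That solution is analytic near zero by the implicit function theorem. So $\|\Gamma_m\|_+\le C_0^m$ for a constant $C_0$.

Let $y=\mathbb E[Y]$. By Lemma 4.4, $\|y\|\le Cgt$, which is at most $1/(4C_0)$ if $c$ is small. Set
$$x^*=\sum_{m\ge1}\Gamma_m(y,\dots,y),\qquad N(v)=\sum_{j\ge2}\mathsf AK_j(v,\dots,v).$$
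For small $c$, these series converge absolutely, and $N$ is $\frac12$-Lipschitz on a ball containing $x$ and $x^*$. The recursion gives
$$x^*+N(x^*)=\mathsf Ay=x^{\rm near}+\mathsf AK_1(x^{\rm far})+N(x).$$
It follows that $\|x^*-x\|\le C\|x^{\rm far}\|$. This is at most $\varepsilon t/4$ if $c_k$ is small.

**The estimator.** Let $m_0=\lceil\log(4/(\varepsilon t))\rceil$. Let $Y^1,\dots,Y^{m_0}$ be independent averages of $M$ samples each, and put
$$\widehat x=\sum_{m=1}^{m_0}\Gamma_m(Y^1,\dots,Y^m).$$
By independence, $\|\mathbb E\widehat x-x^*\|\le\sum_{m>m_0}4^{-m}\le\varepsilon t/4$.

**The variance.** Fix $m$ and an output coordinate. Write $Y^j=y+\eta^j$ and expand by multilinearity. The summands are indexed by the set $I\subseteq[m]$ of arguments that receive noise, and they are uncorrelated. Let $\Theta_I$ be the tensor that remains after inserting $y$ in the other arguments. The covariance of $\bigotimes_{j\in I}\eta^j$ is the tensor product of the individual covariances. By Lemma 4.5, the summand for a nonempty $I$ has variance at most $(C/M)^{|I|}\|\Theta_I\|_2^2$.

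A standard basis vector has $B_1$-norm $1$. The all-ones vector on near pairs has $B_1$-norm at most $16^kV^{k-1}$. Inserting these vectors into the definition of $\|\Gamma_m\|_+$ gives the entrywise bounds
$$\|\Theta_I\|_\infty\le C_0^m\|y\|^{m-|I|},\qquad\|\Theta_I\|_1\le C_0^m\|y\|^{m-|I|}\,(16^kV^{k-1})^{|I|}.$$
Now use $\|\Theta_I\|_2^2\le\|\Theta_I\|_\infty\|\Theta_I\|_1$, and set $\sigma^2=CV^{k-1}/M$. If $\sigma\le1/(4C_0)$, the $m$-th term of $\widehat x$ has variance at most
$$C_0^{2m}\sum_{I\ne\emptyset}\sigma^{2|I|}\|y\|^{2(m-|I|)}\le16\,C_0^2\sigma^2\,8^{-m}.$$
Summing standard deviations over $m$, each coordinate of $\widehat x$ has standard deviation $O(\sigma)$.

Take $M$ to be a large constant times $V^{k-1}/(\varepsilon t)^2$. The median of $O(\log n)$ repetitions, taken in real and imaginary parts, then estimates every coordinate of $x$ to error $\varepsilon t$. The total evolution time is $O(t\,m_0M\log n)$, as claimed. ∎

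### 4.4 Applications to specific settings

**Local Lindbladians.** Theorem 4.1, applied to the complete graph, gives the upper bounds of Theorems 1.1 and 1.2.

For the lattice results, we need a tail bound. A support of diameter at least $R$ that contains $i$ also contains a site at distance at least $R/2$ from $i$. So (1.2) implies
$$\sum_{a:\ i\in S_a,\ \operatorname{diam}S_a\ge R}|\lambda_a|\le C\sum_{r\ge R/2}(r+1)^{p-1}\varphi(r).\tag{4.1}$$
The right side is at most $CR^{p-\gamma}$ for the power law, and at most $Ce^{-R/(3\xi)}$ for exponential decay.

**Power-law Lindbladians.** Join two sites if their distance is at most $R=C\varepsilon^{-1/(\gamma-p)}$. By (4.1), the far coefficients have $B_1$-norm at most $c_k\varepsilon$. The degrees are $O(\varepsilon^{-p/(\gamma-p)})$, so Theorem 4.1 gives the upper bound of Theorem 1.3.

**Quasi-local Lindbladians.** Section 3 no longer applies, and we replace it with the following estimate.

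**Lemma 4.6.** *Suppose $\mathcal L$ has profile $e^{-r/\xi}$. If $\|O\|\le1$ and $O$ is supported on the sites of a ball of radius $R\ge1$, then $\|(\mathcal L^\dagger)^m(O)\|\le\big(C(R+m)^p\big)^m$.*

*Proof.* Consider a nonzero product $\mathcal L^\dagger_{a_m}\cdots\mathcal L^\dagger_{a_1}(O)$ whose supports have diameters $r_1,\dots,r_m$, and let $r=\sum_jr_j$. Each support meets the ball or an earlier support. So each meets the concentric ball of radius $R+r$. By (4.1),
$$\|(\mathcal L^\dagger)^m(O)\|\le\sum_{r_1,\dots,r_m\ge0}\big(C(R+r)^p\big)^me^{-r/(3\xi)}.$$
With $\vartheta=6p\xi$, we have $R+r\le(R+\vartheta m)e^{r/(\vartheta m)}$. Hence $(R+r)^{pm}\le(R+\vartheta m)^{pm}e^{r/(6\xi)}$. The remaining sum is a product of $m$ convergent geometric series. ∎

*Proof of Theorem 1.4(2).* Set $m=R=\lceil C_2\ell\rceil$ and $b=c_2R^{1-p}$, where $c_2$ is small and $C_2$ is large. By (4.1), the coefficients of diameter greater than $R$ have $B_1$-norm at most $\varepsilon/8$. We estimate them by zero.

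For any other pair $a=(P,Q)$, let $\Lambda$ be the ball of radius $R$ around a site of $S_a$. Put $F(t)=\operatorname{tr}(J_t\,|Q\rangle\langle P|_\Lambda)$. By (2.2) and (2.3), $F'(0)$ is within $\varepsilon/8$ of $\widehat{\mathcal L}(a)$.

Since $J_t$ is a state, Lemma 4.6 bounds the derivatives of $F$ at all $t\ge0$. The degree-$m$ Taylor remainder on $[0,b]$ is thus at most $(CR^{p-1}b)^{m+1}\le e^{-3m}$. We have $\tau/b\le Cs$, which is at most $1/4$ for small $s$. Lemma 2.2 now gives $B\le\ell^C\varepsilon^{-C\sqrt s}$, and bias at most $3m^2b^{-1}e^{-3m/2}\le\varepsilon/8$.

To sample $F(t)$, prepare $J_t$ and measure the sites of $\Lambda$ in a random Clifford basis. For every Hermitian $O$ on those sites, this yields an unbiased estimator of $\operatorname{tr}(J_tO)$ with variance at most $3\operatorname{tr}(O^2)$ [HKP20]. Applied to the Hermitian and anti-Hermitian parts of $|Q\rangle\langle P|_\Lambda$, it gives second moment $O(1)$.

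Balls whose centers agree modulo $2R+1$ are disjoint and can be measured together. There are at most $n\,16^{(2R+1)^p}$ pairs to estimate. The median of means therefore uses total evolution time
$$O\big(b\,(2R+1)^p\,B^2\varepsilon^{-2}(R^p+\log n)\big)\le\ell^C\varepsilon^{-2-C\sqrt s}\log n.\qquad∎$$

## 5 Lower bound

The learner may now use ancillas, quantum memory, and arbitrary operations between queries. It may choose each duration $t\ge\tau$ based on earlier measurement outcomes. We require only that its total evolution time is always at most $T$, and that it succeeds with probability $2/3$.

### 5.1 Hard instance

Take a probe qubit $0$ and $V$ spectator qubits; any other qubits are idle. Define the commuting channels
$$\mathcal F(\rho)=\frac1V\sum_{i=1}^VZ_i\rho Z_i,\qquad\mathcal U_\pm(\rho)=\frac12\big(\rho+Z_0\rho Z_0\pm\mathrm i[Z_0,\rho]\big).$$
The second is conjugation by the unitary $(I\pm\mathrm iZ_0)/\sqrt2$.

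Let $w(z)=\sum_{j=0}^Kw_jz^j$ be a real polynomial with $w(1)=0$. Write $|w|(z)=\sum_j|w_j|z^j$ and $\|w\|_1=|w|(1)$. For $\nu>0$, define
$$\mathcal L^w=\nu(\mathcal F-\mathrm{id})+\sum_{j:\,w_j\ne0}|w_j|\,\big(\mathcal U_{\operatorname{sgn}w_j}\mathcal F^j-\mathrm{id}\big).$$
This is a valid Lindbladian, since it applies channels at Poisson times.

**Lemma 5.1.** *The Lindbladian $\mathcal L^w$ is $(K+1)$-local, and its coefficients have the following properties.*

1. *$\|\lambda\|_{B_1}\le\nu/V+2\|w\|_1$.*
2. *For $i\ne j$, the left side of (1.2) is at most $2\|w\|_1\min(1,K/V)$.*
3. *$\alpha_{Z_0}=\mathrm i\,\mathbb E[w(\bar\sigma)]$, where $\bar\sigma$ is the average of $V$ independent uniform signs.*

*Proof.* Use (2.1). The first summand contributes only $D_{Z_i,Z_i}=\nu/V$. The Fourier coefficients of $\mathcal U_\pm\mathcal F^j$ have total absolute value $2$, which gives the first property. Any two distinct active qubits include a spectator, and $\mathcal F^j$ touches a given spectator with probability at most $j/V$. This gives the second. For the third, a product of $j$ random $Z_i$'s equals $I$ with probability $\mathbb E[\bar\sigma^j]$. ∎

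Expand $w(z)=\sum_{m\ge1}\widetilde w_m(1-z)^m$, and define
$$\mathcal E_\mu(w)=\sum_{m\ge1}\widetilde w_m^2\,\frac{m!}{\mu^m}.$$

**Theorem 5.2.** *Distinguishing $\mathcal L^w$ from $\mathcal L^{-w}$ at time resolution $\tau$ requires*
$$T\ge\frac1{144\,\tau\,\mathcal E_{\nu\tau}(w)}.$$
*If $\mathbb E[w(\bar\sigma)]\ge2\varepsilon$, the same bound holds for estimating $\alpha_{Z_0}$ to error $\varepsilon$.*

### 5.2 Bounding the information in a query

The first lemma handles adaptivity. It is the overlap argument used in [CY26].

**Lemma 5.3.** *Suppose that, for every $t\ge\tau$, two evolutions have Kraus operators $E_j^\pm(t)$ satisfying $\sum_jE_j^+(t)^\dagger E_j^-(t)=(1-\delta(t))I$, with $0\le\delta(t)\le\kappa t$. Then distinguishing them requires $T\ge1/(18\kappa)$.*

*Proof.* Purify the algorithm, and use these Kraus operators to dilate each query. Before a query, the two states are $\sum_h|h\rangle|\psi_h^\pm\rangle$. The classical history $h$ determines the duration $t_h$, which we set to zero if the algorithm has stopped.

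The query multiplies $\langle\psi_h^+|\psi_h^-\rangle$ by $1-\delta(t_h)$. It therefore changes the total overlap by at most
$$\sum_h\kappa t_h\|\psi_h^+\|\,\|\psi_h^-\|\le\frac\kappa2\big(\mathbb E_+[t_h]+\mathbb E_-[t_h]\big).$$
All other operations preserve the overlap. Summing over queries, the final overlap has modulus at least $1-\kappa T$, so the trace distance is at most $\sqrt{2\kappa T}$. Success probability $2/3$ requires this to be at least $1/3$. ∎

We identify a power series with its sequence of coefficients, so that multiplication is convolution. Let $\pi_\mu$ be the Poisson distribution with mean $\mu$, whose series is $e^{\mu(z-1)}$.

**Lemma 5.4 (Poisson smoothing).** *For every probability distribution $v$ on the nonnegative integers,*
$$\sum_N\frac{\big(|w*\pi_\mu|*v\big)(N)^2}{(\pi_\mu*v)(N)}\le\mathcal E_\mu(w).$$

*Proof.* Put $\beta=w*\pi_\mu$. By Cauchy–Schwarz, $(|\beta|*v)^2\le\big((\beta^2/\pi_\mu)*v\big)\cdot(\pi_\mu*v)$ pointwise. So the left side is at most $\sum_N\beta(N)^2/\pi_\mu(N)$.

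This sum equals $\mathcal E_\mu(w)$, by the orthogonality of Charlier polynomials. Explicitly, $\pi_{\mu-x}$ has series $e^{\mu(z-1)}e^{x(1-z)}$, and direct summation gives
$$\sum_N\frac{\pi_{\mu-x}(N)\,\pi_{\mu-y}(N)}{\pi_\mu(N)}=e^{xy/\mu}.$$
Compare coefficients in $x$ and $y$. The sequences $(1-z)^m*\pi_\mu$ are orthogonal for the weight $1/\pi_\mu$, with squared norms $m!/\mu^m$. ∎

*Proof of Theorem 5.2.* Fix $t$, and let $\mu=\nu t$.

**Conditioning on the number of errors.** Group the jumps by the total power of $\mathcal F$. This gives $e^{t\mathcal L^w}=\sum_{N\ge0}\mathcal M_N\mathcal F^N$, where $\mathcal M_N$ is a completely positive map on the probe.

The channel $\mathcal U_\pm$ fixes diagonal entries and multiplies $|0\rangle\langle1|$ by $\pm\mathrm i$. So $\mathcal M_N$ multiplies diagonal entries by $\mathsf p_N$ and $|0\rangle\langle1|$ by $\mathsf q_N$, where
$$\sum_N\mathsf p_Nz^N=e^{\mu(z-1)-t\|w\|_1+t|w|(z)},\qquad\sum_N\mathsf q_Nz^N=e^{\mu(z-1)-t\|w\|_1+\mathrm itw(z)}.$$
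Equivalently, $\mathcal M_N(\rho)=A_N\rho+C_NZ_0\rho Z_0+\mathrm iB_N[Z_0,\rho]$, with
$$A_N=\frac{\mathsf p_N+\operatorname{Re}\mathsf q_N}2,\qquad C_N=\frac{\mathsf p_N-\operatorname{Re}\mathsf q_N}2,\qquad B_N=\frac{\operatorname{Im}\mathsf q_N}2.$$
Complete positivity gives $B_N^2\le A_NC_N$. We have $A_N>0$, since with positive probability all $N$ errors come from the background. Replacing $w$ by $-w$ changes only the sign of $B_N$. Finally, $w(1)=0$ implies $\sum_NB_N=0$.

**Choosing Kraus operators.** Under the two hypotheses, $\mathcal M_N$ has Kraus operators
$$\sqrt{A_N}\,I\pm\mathrm i\frac{B_N}{\sqrt{A_N}}Z_0\qquad\text{and}\qquad\sqrt{C_N-B_N^2/A_N}\;Z_0.$$
Tensor these with a fixed Kraus decomposition of $\mathcal F^N$. Then
$$\sum_j(E_j^+)^\dagger E_j^-=\sum_N\Big(\mathsf p_N-\frac{2B_N^2}{A_N}-2\mathrm iB_NZ_0\Big)=(1-\delta)I,\qquad\delta=2\sum_N\frac{B_N^2}{A_N}.$$

**Bounding $\delta$.** Let $e_N=|\mathsf q_N-e^{-t\|w\|_1}\pi_\mu(N)|$, so that $|B_N|\le e_N/2$. If $A_N\ge\mathsf p_N/4$, then $B_N^2/A_N\le e_N^2/\mathsf p_N$. Otherwise $\operatorname{Re}\mathsf q_N<-\mathsf p_N/2$, so $e_N>\mathsf p_N/2$ and $B_N^2/A_N\le C_N\le\mathsf p_N\le4e_N^2/\mathsf p_N$. Hence $\delta\le8\sum_Ne_N^2/\mathsf p_N$.

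Let $v$ be the probability distribution with series $e^{t|w|(z)-t\|w\|_1}$, so that $\mathsf p=\pi_\mu*v$. We have
$$e^{\mathrm itw(z)}-1=\mathrm it\,w(z)\int_0^1e^{\mathrm iutw(z)}\,du,$$
and the coefficients of the integral are dominated in modulus by those of $e^{t|w|(z)}$. Thus $e_N\le t\,(|w*\pi_\mu|*v)(N)$. Lemma 5.4 now gives
$$\delta\le8t^2\,\mathcal E_{\nu t}(w).$$
The function $t\,\mathcal E_{\nu t}(w)$ is nonincreasing, so Lemma 5.3 applies with $\kappa=8\tau\,\mathcal E_{\nu\tau}(w)$. The claim about $\alpha_{Z_0}$ follows from Lemma 5.1. ∎

### 5.3 Local and power-law Lindbladians

For $1\le r\le k-1$, take $w(z)=2\varepsilon(1-z)^r$. Then $\|w\|_1\le2^k\varepsilon$, and Jensen's inequality gives $\mathbb E[w(\bar\sigma)]\ge2\varepsilon$. By Theorem 5.2,
$$T\ge\frac{\nu\,(\nu\tau)^{r-1}}{576\,r!\,\varepsilon^2}.\tag{5.1}$$

*Proof of the lower bound in Theorem 1.1.* Set $V=n-1$ and $\nu=gV/2$. For $\varepsilon\le g/2^{k+2}$, Lemma 5.1 gives $\|\lambda\|_{B_1}\le g$. Take the larger of the bounds (5.1) for $r=1$ and $r=k-1$. ∎

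*Proof of the lower bound in Theorem 1.3.* Let the probe and spectators fill a cube of side $R=\lfloor c\,\varepsilon^{-1/(\gamma-p)}\rfloor$, and let $\nu=(R^p-1)/2$. By Lemma 5.1, the single-site energy is at most $1$. The weight on two distinct sites is at most $2^{k+2}k\varepsilon R^{-p}$, which is at most $R^{-\gamma}$ for small $c$. So (1.2) holds, and we again apply (5.1) with $r=1$ and $r=k-1$. ∎

*Proof of the lower bound in Theorem 1.2.* Take $V=n-1$, $\nu=gV/2$ and $w=2\varepsilon(1-z)^{k-1}$. For $\vartheta\in[-1,1]$, the polynomial $h=g/4+|w|+\vartheta w$ has nonnegative coefficients. Their sum $H=g/4+\|w\|_1\le g/2$ does not depend on $\vartheta$. Writing $\mathcal Z(\rho)=Z_0\rho Z_0$, consider
$$\nu(\mathcal F-\mathrm{id})+\sum_jh_j(\mathcal Z\mathcal F^j-\mathrm{id}).$$
This Lindbladian is $k$-local, has single-site energy at most $g$, and has only Pauli rates. Its rate $D_{Z_0,Z_0}=\mathbb E[h(\bar\sigma)]$ differs by at least $4\varepsilon$ between $\vartheta=\pm1$.

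In time $t$, it applies $\mathcal Z^M\mathcal F^N$ with probability
$$\mathsf P_\vartheta(M,N)=\pi_{tH}(M)\,\big(\pi_{\nu t}*\bar h^{*M}\big)(N),\qquad\bar h=h/H.$$
For $M\ge1$, the derivative of $\bar h^{*M}$ in $\vartheta$ is $(M/H)\,w*\bar h^{*(M-1)}$. Also $\bar h^{*M}\ge\frac12\bar h^{*(M-1)}$, because $\bar h_0\ge\frac12$. Lemma 5.4 therefore bounds the Fisher information:
$$\sum_{M,N}\frac{(\partial_\vartheta\mathsf P_\vartheta)^2}{\mathsf P_\vartheta}\le\frac{2\,\mathbb E[M^2]}{H^2}\,\mathcal E_{\nu t}(w)\le2t\Big(\frac4g+t\Big)\mathcal E_{\nu t}(w).$$

Use the Kraus operators $\sqrt{\mathsf P_{\pm1}(M,N)}\,Z_0^M$, tensored with those of $\mathcal F^N$. Integrating $\|\partial_\vartheta\sqrt{\mathsf P_\vartheta}\|_2$ over $\vartheta$ gives
$$\delta(t)=\tfrac12\big\|\sqrt{\mathsf P_1}-\sqrt{\mathsf P_{-1}}\big\|_2^2\le t\,(4/g+t)\,\mathcal E_{\nu t}(w).$$
The factor $(4/g+t)\,\mathcal E_{\nu t}(w)$ is nonincreasing in $t$. For $\tau\le1/g$, Lemma 5.3 yields $T=\Omega(g(gn\tau)^{k-1}/\varepsilon^2)$.

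Finally, estimating a single-qubit dephasing rate of order $g$ requires $T=\Omega(g/\varepsilon^2)$ at every resolution [ACG+26, Theorem 4.2 and Corollary 4.3]. The two bounds together prove the claim. ∎

### 5.4 Quasi-local Lindbladians

We now need polynomials with a zero of high order at $1$ and small coefficients. Such polynomials are classical [BEK99]. We include a short proof, which is the dual of the argument in [NS94].

**Lemma 5.5.** *For every integer $h\ge1$, there is a real polynomial $u$ of degree at most $4h^2$, with $u(0)=1$ and $\|u\|_1\le3$, that is divisible by $(1-z)^h$.*

*Proof.* Let $f$ be a real polynomial of degree less than $h$, and let $M=\max_{[0,4h^2]}|f|$. Markov's inequality for polynomials gives $|f'|\le M/2$ on this interval. Every point of the interval is within distance $1$ of $\{1,\dots,4h^2\}$. Hence
$$|f(0)|\le M\le2\max_{j\in\{1,\dots,4h^2\}}|f(j)|.$$
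By the Hahn–Banach theorem, there are $u_1,\dots,u_{4h^2}$ with $\sum_j|u_j|\le2$ such that $f(0)+\sum_ju_jf(j)=0$ for all such $f$. Set $u_0=1$. Taking $f(j)=\binom jm$ for each $m<h$ shows that $u$ vanishes to order $h$ at $1$. ∎

*Proof of Theorem 1.4(1).* Let $R$ be the largest odd integer that is at most $\xi\ell/4$. Let the probe and spectators fill a cube of side $R$, so that $V=R^p-1$ is even. Put $\nu=V/2$ and $\mu=\nu\tau=\Theta(s\ell)$. Since $\varepsilon^{1/4}\le e^{-R/\xi}$, Lemma 5.1 shows that $\mathcal L^{\pm w}$ has the required profile whenever $2\|w\|_1\le\varepsilon^{1/4}$.

If $\mu<10^4$, then $\varepsilon^{-s}=O(1)$, and (5.1) with $r=1$ suffices. Otherwise, set
$$q=\big\lfloor\min(\ell/5,\ \mu/10^4)\big\rfloor,\qquad h=\Big\lfloor\big(\mu/(10^4q)\big)^{1/3}\Big\rfloor.$$
Both are at least $1$. With $u$ from Lemma 5.5, take
$$w(z)=2(V+1)\,\varepsilon\,u(z)^{2q}.$$

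This choice is admissible, because $\|w\|_1\le2(V+1)\varepsilon\,9^q\le2(V+1)\sqrt\varepsilon$. Also, $w$ is nonnegative on the real line and $\Pr[\bar\sigma=0]\ge1/(V+1)$. So $\mathbb E[w(\bar\sigma)]\ge2\varepsilon$.

The polynomial $w$ has degree at most $K=8qh^2$, and it vanishes to order at least $r=2qh$ at $1$. Its coefficients there satisfy $|\widetilde w_m|\le\sum_j|w_j|\binom jm\le\|w\|_1K^m/m!$. Our choice of $h$ ensures that $eK^2/(\mu r)=32eqh^3/\mu\le1/81$. Therefore
$$\mathcal E_\mu(w)\le\|w\|_1^2\sum_{m\ge r}\frac{(K^2/\mu)^m}{m!}\le2\|w\|_1^2\,81^{-r}\le8(V+1)^2\varepsilon^2\,81^{-qh}.$$

Since $\tau\le1$ and $V=O(\ell^p)$, Theorem 5.2 gives $T\ge\ell^{-C}\varepsilon^{-2}\,81^{qh}$. Finally,
$$qh\ge c\,\min(\ell,\mu)^{2/3}\mu^{1/3}\ge c'\,\ell\min\{s,s^{1/3}\},$$
which completes the proof. ∎
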